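\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Node-wise regularization of SDDP]{Node-wise regularization of Stochastic Dual Dynamic Programming with complexity polynomial in the size of the smallest certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regularizing Stochastic Dual Dynamic Programming (SDDP) changes the points at which cuts are computed. The benchmark for all regularizations on a given problem is thus the smallest number $N$ of cuts and trial points per stage whose lower and upper bounds differ by at most $\varepsilon$. We give an algorithm, NODE-REG, which does not know $N$ and finds a feasible policy with a statistically certified gap of $2\varepsilon$. The expected number of single-stage problems it solves is $N^2$ times a polynomial in the horizon, the number of realizations per stage, and the inverse relative accuracy. The polynomial does not depend on the state dimension, and neither smoothness nor strong convexity is needed. The algorithm attaches a prox-center and a cut slope to every node of the scenario tree, and generates them by a linear recursion that it learns. We also show that no method which stores a list of cuts has such a guarantee: it may need $N^{\log_2N}/2$ subproblems when $N$ cuts give the exact value.
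\end{abstract}

\maketitle

SDDP \cite{PP} solves multistage stochastic convex programs with interstage independent noise by collecting cuts for the recourse functions. Asamov and Powell \cite{AP} and Guigues, Lejeune, and Tekaya \cite{GLT} accelerate it by penalizing, in the forward pass, the distance to a prox-center shared by all nodes of a stage. The method of \cite{GLT} is called SDDP-REG. Its authors close with two observations. One would really like a separate prox-center for each node, which they consider intractable. And it remains to find a regularization with provably better complexity than SDDP.

The complexity results obtained since then are worst-case bounds of two kinds. Those of \cite{Lan,ZS,Lec} can be polynomial in the number $T$ of stages but are exponential in the state dimension $n$. Those of \cite{LZ,BGLM,BG} are free of $n$ but at least exponential in $T$. Neither kind describes what regularization is meant to do, namely to avoid useless cuts on a problem for which a few well placed cuts would be enough. This suggests three questions.
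\begin{itemize}
\item[a)] Can prox-centers attached to the nodes be stored and updated efficiently?
\item[b)] Can one algorithm do, on every problem, almost as well as the best possible choice of trial points for that problem?
\item[c)] Can a clever rule for the prox-centers of SDDP-REG achieve this?
\end{itemize}
Our answers are the following.
\begin{itemize}
\item[a)] \textbf{Node-wise regularization.} We generate the prox-centers and the cut slopes along a scenario from a vector $\varphi_t=A_t(\xi_t)\varphi_{t-1}$, whose dimension we call the memory. Optimizing the matrices $A_t(\xi)$ is a nonconvex problem. Nevertheless NODE-REG, using a polynomially larger memory, competes in polynomial time with all bounded choices of a given memory (Theorem \ref{conv}).
\item[b)] \textbf{Complexity polynomial in the smallest certificate.} The bounds given by $N$ cuts and $N$ trial points per stage can be reproduced with memory $N+1$. Hence NODE-REG matches them after a number of subproblems which is quadratic in $N$, polynomial in $T$, and free of $n$ (Theorem \ref{main}). In particular, it matches the lower bound that SDDP-REG would reach in $N$ iterations with prox-centers chosen by someone who knows the solution. It follows that a problem is solvable in polynomial time if the optimal states concentrate near polynomially many unknown points, or if the recourse functions have polynomially many unknown affine pieces.
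\item[c)] \textbf{Limits of explicit cuts.} In the oracle model, no method that outputs a list of cuts reaches the best lower bound of $N$ cuts with work polynomial in $N$. There are also problems which NODE-REG solves in polynomial time while SDDP-REG needs $e^{\Omega(\sqrt T)}$ iterations for every choice of prox-centers and penalizations (Theorem \ref{neg}). This is why NODE-REG changes the representation of the cuts as well as the forward pass.
\end{itemize}

Several ingredients come from earlier work. Proximal terms depending on the scenario or node appear in \cite{RW,SZ}, norm penalties on a copy of the state in \cite{ZS}, and upper bounds from trial points in \cite{PMF}. Primal and dual decision rules \cite{KWG,GJN} optimize over a space of functions of the history fixed in advance, whereas ours is learned. Our recursions are tensor trains \cite{Ose}, or weighted automata \cite{BBBKV}. Tensor trains have been used for value functions \cite{GKM} and for dual martingales \cite{BEST}. The forward pass of NODE-REG combines the sweep of \cite{Ose} with column sampling \cite{FKV}, and we analyze it by Maurey's empirical method. A sweep that competes with all tensor trains of smaller rank is given for quantum states in \cite[Appendix B]{Bak}. Comparing running time with the size of the shortest proof is the question of automatability in proof complexity, see \cite{GKMP}. We know of no earlier bound of this type for multistage stochastic programs.

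Section \ref{s1} defines certificates and section \ref{s2} describes the algorithm. Its complexity is the subject of section \ref{s3}, and section \ref{s4} answers question c). The convergence proof is in the Appendix.

Our notation is as follows.
\par - $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the $L^2$ norm. Both scalar products are written $\langle\cdot,\cdot\rangle$.
\par - $\cX^\rho$ is the set of points at distance at most $\rho$ from $\cX$.
\par - $\xi_{[t]}=(\xi_1,\dots,\xi_t)$.
\par - A sign vector has independent entries, uniform on $\{-1,1\}$.
\par - Constants in $O(\cdot)$ are absolute.

\section{Certificates for dynamic programming equations}\label{s1}

\subsection{Problem formulation and assumptions}

Let $x_0\in\R^n$ and $\cX_0=\{x_0\}$. For $t=1,\dots,T$, define
\[
\cB_t^\xi V(u)=\min_{v\in X_t(u,\xi)}f_t(u,v,\xi)+V(v),\qquad \cB_tV=\E\,\cB_t^{\xi_t}V .
\]
The recourse functions are $\cQ_{T+1}=0$ and $\cQ_t=\cB_t\cQ_{t+1}$, and the optimal value is $\cQ^*=\cQ_1(x_0)$. We use a quantitative form of the assumptions of \cite{GLT}, in which the costs are bounded.
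\begin{itemize}
\item[(H1)] The $\xi_t$ are independent, $\xi_1$ is deterministic, and the support $\Theta_t$ of $\xi_t$ has at most $M$ points.
\item[(H2)] There are $F>0$ and $0<\rho\le D$ such that, for all $t$ and $\xi\in\Theta_t$:
\begin{itemize}
\item[1)] $\cX_0,\dots,\cX_T$ are compact convex subsets of $\{x\in\R^n:|x|\le D\}$;
\item[2)] $\emptyset\ne X_t(u,\xi)\subset\cX_t$ for every $u\in\cX_{t-1}^\rho$;
\item[3)] the set $\{(u,v):u\in\cX_{t-1}^\rho,\ v\in X_t(u,\xi)\}$ is closed and convex, and on it $f_t(\cdot,\cdot,\xi)$ is convex and lower semicontinuous with values in $[0,F]$.
\end{itemize}
\end{itemize}
Fix $L\ge TF/\rho$. If a convex function maps $\cX_{t-1}^\rho$ into $[0,TF]$, its subgradients at points of $\cX_{t-1}$ have norm at most $L$, as one sees by moving a distance $\rho$ along the subgradient. For an accuracy $0<\varepsilon\le TLD$ we write
\[
\Lambda=TLD/\varepsilon .
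\]

The nodes of stage $t$ are the elements of $\Omega_t=\Theta_1\times\dots\times\Theta_t$, and $\Omega_0$ consists of the root. A \emph{process} is a family $y=(y_1,\dots,y_T)$ of maps $y_t:\Omega_t\to\R^n$. Processes form a Euclidean space with $\langle y,y'\rangle=\sum_t\E\langle y_t,y_t'\rangle$. A \emph{feasible policy} is a process with $x_t\in X_t(x_{t-1},\xi_t)$ at all nodes. Its cost is $J(x)=\E\sum_tf_t(x_{t-1},x_t,\xi_t)$.

A \emph{subproblem} is the minimization of $f_t$ plus linear, norm, or quadratic terms under the constraints of one stage and one realization. We assume that a deterministic solver returns an exact solution and, when asked, a subgradient of the optimal value with respect to the parameters, as in the backward pass of SDDP. Arithmetic is exact.

\subsection{Cut certificates and inner certificates}

A \emph{cut certificate of size $N$} consists of functions $V_2,\dots,V_T$, each a maximum of at most $N$ affine functions, such that, with $V_{T+1}=0$,
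\[
V_t\le\cB_tV_{t+1}\quad\text{on }\cX_{t-1}.
\]
Its \emph{value} is the lower bound $\cB_1V_2(x_0)$. After $k$ iterations started from the zero cut, SDDP-REG holds a cut certificate of size $k+1$, whatever its prox-centers, penalizations, and samples. Indeed, each cut lies below $\cB_t$ applied to an earlier approximation, and the approximations increase.

An \emph{inner certificate of size $N$} consists, for $t=2,\dots,T$, of at most $N$ points $z_{t,i}\in\cX_{t-1}$ and numbers $q_{t,i}\ge\cB_t\overline V_{t+1}(z_{t,i})$. Here $\overline V_{T+1}=0$ and
\[
\overline V_t(u)=\min\Big\{\sum_i\mu_iq_{t,i}+L\Big|u-\sum_i\mu_iz_{t,i}\Big|\;:\;\mu\ge0,\ \sum_i\mu_i=1\Big\}.
\]
Its \emph{value} $\cB_1\overline V_2(x_0)$ is the usual deterministic upper bound built from trial points \cite{PMF,ZS}.

Let $N(\varepsilon)$ be the least $N$ for which there are a cut certificate and an inner certificate of size $N$ whose values differ by at most $\varepsilon$. A variant of SDDP that adds one cut and one point per stage and iteration needs at least $N(\varepsilon)-1$ iterations to close this gap.

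\begin{remark}
We always have $N(\varepsilon)\le1+(1+4\Lambda)^n$. Take an $h$-net of each $\cX_{t-1}$ with $h=\varepsilon/(2TL)$ and at most $(1+2D/h)^n$ points. Going backwards, use the zero cut, supporting cuts at the net points, and the smallest allowed $q_{t,i}$. Then $\max_{\cX_{t-1}}(\overline V_t-V_t)$ grows by at most $2Lh$ per stage. On a given problem $N(\varepsilon)$ can be far smaller, since certificates need not be accurate at states that good policies avoid.
\end{remark}

\section{Node-wise regularization}\label{s2}

\subsection{Prox-centers and slopes attached to the nodes}

Let $Z_t(\xi)=\{(u,v):u\in\cX_{t-1},\ v\in X_t(u,\xi)\}$. For a process $c$ of prox-centers, with $c_0=x_0$, put
\begin{equation}\label{psi}
\begin{gathered}
\psi_t(a,b,\xi)=\min_{(u,v)\in Z_t(\xi)}f_t(u,v,\xi)+L|u-a|+L|v-b|,\\
\Psi(c)=\E\sum_{t=1}^T\psi_t(c_{t-1},c_t,\xi_t).
\end{gathered}
\end{equation}
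For a process $\pi$ of slopes, with $\beta_{t+1}=\E[\pi_{t+1}\mid\xi_{[t]}]$ and $\beta_{T+1}=0$, put
\begin{equation}\label{dual}
\begin{gathered}
\delta_t=\min_{(u,v)\in Z_t(\xi_t)}f_t(u,v,\xi_t)-\langle\pi_t,u\rangle+\langle\beta_{t+1},v\rangle,\\
d(\pi)=\langle\pi_1,x_0\rangle+\E\sum_{t=1}^T\delta_t .
\end{gathered}
\end{equation}

\begin{proposition}\label{bounds}
Let (H1) and (H2) hold.
\begin{itemize}
\item[(i)] $\Psi$ and $-d$ are convex. At every process they have a subgradient $g$ with $|g_t|\le2L$, respectively $|g_t|\le2D$, at all nodes. Its values along one scenario require at most $TM$ subproblems.
\item[(ii)] $d(\pi)\le\cQ^*$ for every $\pi$.
\item[(iii)] Every $c$ defines a feasible policy $x[c]$, computed with two subproblems per stage, such that $J(x[c])\le\Psi(c)$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\psi_t(\cdot,\cdot,\xi)$ is convex, and $L$-Lipschitz in each argument. If $(s_t',s_t'')$ is a subgradient at $(c_{t-1},c_t)$ and $s'_{T+1}=0$, then $g_t=s_t''+\E[s_{t+1}'\mid\xi_{[t]}]$ defines a subgradient of $\Psi$. Next, with $v_0=x_0$,
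\[
d(\pi)=\min\ \E\sum_t\big[f_t(u_t,v_t,\xi_t)+\langle\pi_t,v_{t-1}-u_t\rangle\big]
\]
over all processes with $(u_t,v_t)\in Z_t(\xi_t)$. So $d$ is concave, and the solutions of \eqref{dual} give the subgradient $g_t=u_t-v_{t-1}$ of $-d$. This proves (i). Taking $(u_t,v_t)=(x_{t-1},x_t)$ for an optimal policy gives (ii).

For (iii), let $(u_t,v_t)$ attain $\psi_t(c_{t-1},c_t,\xi_t)$ and let $e_t=|u_t-v_{t-1}|$. Then $e_1=0$, and the triangle inequality gives, on each scenario,
\begin{equation}\label{jump}
\sum_t\big[f_t(u_t,v_t,\xi_t)+Le_t\big]\le\sum_t\psi_t(c_{t-1},c_t,\xi_t).
\end{equation}
Set $\theta_t=\rho/(\rho+e_t)$ and $\tau_t=\theta_1\cdots\theta_t$. We construct $x_t=\tau_tv_t+(1-\tau_t)z_t$ with $z_t\in\cX_t$, starting from $\tau_0=1$ and $z_0=x_0$. We have
\[
v_{t-1}=\theta_tu_t+(1-\theta_t)u',\qquad u'=v_{t-1}+\rho(v_{t-1}-u_t)/e_t\in\cX_{t-1}^\rho,
\]
where $u'=v_{t-1}$ if $e_t=0$. Therefore $x_{t-1}=\tau_tu_t+(1-\tau_t)z'$ for a convex combination $z'\in\cX_{t-1}^\rho$ of $u'$ and $z_{t-1}$. Choose $z_t\in X_t(z',\xi_t)$. By (H2)-3), $x_t\in X_t(x_{t-1},\xi_t)$ and
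\[
f_t(x_{t-1},x_t,\xi_t)\le f_t(u_t,v_t,\xi_t)+(1-\tau_t)F .
\]
Since $1-\tau_t\le\sum_se_s/\rho$ and $TF/\rho\le L$, the result follows from \eqref{jump}.
\end{proof}

\subsection{On the memory of certificates}

A process $y$ has \emph{memory $r$} if there are matrices $A_t(\xi)$ and $C_t(\xi)$ such that
\begin{equation}\label{rec}
\varphi_0=1,\qquad\varphi_t=A_t(\xi_t)\varphi_{t-1},\qquad y_t=C_t(\xi_t)\varphi_{t-1},
\end{equation}
where each $\varphi_t$ has at most $r$ components. For instance, a controller with $r$ internal states has memory $r$, with $\varphi_t$ the indicator vector of its state. A linear decision rule has memory $1+TM$, with $\varphi_t$ listing the constant $1$ and the indicators of the past realizations.

\begin{proposition}\label{memory}
Let (H1) and (H2) hold.
\begin{itemize}
\item[(i)] For every cut certificate of size $N$ there is a process $\pi$ of memory $N+1$ such that $|\pi_t|\le L$ and $d(\pi)$ is at least the value of the certificate.
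\item[(ii)] For every inner certificate of size $N$ there is a process $c$ of memory $N$ such that $|c_t|\le D$ and $\Psi(c)$ is at most the value of the certificate.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We first improve the certificate, for $t=T,\dots,2$, so that $V_t\ge0$ and each of its cuts has the form $\ell_{t,i}=\E\,\ell_{t,i}^{\xi_t}$ with
\begin{equation}\label{split}
\ell_{t,i}^\xi=\alpha_{t,i}^\xi+\langle\pi_{t,i}^\xi,\cdot\rangle\le\cB_t^\xi V_{t+1}\ \text{ on }\cX_{t-1},\qquad|\pi_{t,i}^\xi|\le L .
\end{equation}
Suppose the later stages have been treated. Then $0\le V_{t+1}\le(T-t)F$ on $\cX_t$, so $\cB_t^\xi V_{t+1}$ is convex and maps $\cX_{t-1}^\rho$ into $[0,TF]$. Given a cut $\ell$ of $V_t$, let $u^*$ minimize $\cB_tV_{t+1}-\ell$ on $\cX_{t-1}$. As $u^*$ is interior to $\cX_{t-1}^\rho$, the optimality condition gives subgradients $\pi^\xi$ of $\cB_t^\xi V_{t+1}$ at $u^*$ such that
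\[
\langle\E\pi^{\xi_t}-\nabla\ell,u-u^*\rangle\ge0\quad\text{for }u\in\cX_{t-1}.
\]
The corresponding supporting affine functions $\ell^\xi$ satisfy \eqref{split}, and $\E\ell^{\xi_t}\ge\ell$ on $\cX_{t-1}$. Replace each $\ell$ by $\E\ell^{\xi_t}$ and add the zero cut, with $\ell^\xi=0$. This can only increase $V_t$ on $\cX_{t-1}$. We end with a certificate of size $N+1$ whose value has not decreased.

Give stage $1$ a single constant cut equal to this value, so that \eqref{split} holds for $t=1$. Give stage $T+1$ the single cut $0$. By \eqref{split} and the minimax theorem on the compact convex set $Z_t(\xi)$, there are probability vectors $\mu_{t,i}^\xi$ with
\begin{equation}\label{mm}
f_t(u,v,\xi)-\ell_{t,i}^\xi(u)+\sum_j(\mu_{t,i}^\xi)_j\,\ell_{t+1,j}(v)\ge0\quad\text{on }Z_t(\xi).
\end{equation}
Let $A_t(\xi)$ have columns $\mu_{t,i}^\xi$, let $C_t(\xi)$ have columns $\pi_{t,i}^\xi$, and define $\pi$ by \eqref{rec}. Each $\varphi_t$ is a probability vector, so $|\pi_t|\le L$. Put $a_t=\sum_i\varphi_{t-1,i}\,\alpha_{t,i}^{\xi_t}$ and $a_{T+1}=0$. By independence,
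\[
\sum_j\varphi_{t,j}\,\ell_{t+1,j}(v)=\E[a_{t+1}\mid\xi_{[t]}]+\langle\beta_{t+1},v\rangle .
\]
Averaging \eqref{mm} with weights $\varphi_{t-1,i}$ thus gives $\delta_t\ge a_t-\E[a_{t+1}\mid\xi_{[t]}]$. Summing, and using $\pi_1=0$, we get $d(\pi)\ge a_1$, which is the value.

(ii) Let $z_{1,1}=x_0$ and let $q_{1,1}$ be the value. For $t<T$, let $v$ and $\mu_{t,i}^\xi$ attain the minima in $\cB_t^\xi\overline V_{t+1}(z_{t,i})$, and put $b_{t,i}^\xi=\sum_j(\mu_{t,i}^\xi)_jz_{t+1,j}$. For $t=T$, let $b_{T,i}^\xi$ be the minimizer $v$, and put $\mu_{T,i}^\xi=1$ and $q_{T+1}=0$. Testing \eqref{psi} at $(z_{t,i},v)$ gives
\[
\psi_t(z_{t,i},b_{t,i}^\xi,\xi)+\langle\mu_{t,i}^\xi,q_{t+1}\rangle\le\cB_t^\xi\overline V_{t+1}(z_{t,i}).
\]
Define $c$ by \eqref{rec}, where $A_t(\xi)$ has columns $\mu_{t,i}^\xi$ and $C_t(\xi)$ has columns $b_{t,i}^\xi$. Then $c_t\in\cX_t$ and $(c_{t-1},c_t)=\sum_i\varphi_{t-1,i}(z_{t,i},b_{t,i}^{\xi_t})$. Convexity and independence yield
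\[
\E\psi_t(c_{t-1},c_t,\xi_t)\le\E\langle\varphi_{t-1},q_t\rangle-\E\langle\varphi_t,q_{t+1}\rangle ,
\]
and summing gives $\Psi(c)\le q_{1,1}$.
\end{proof}

\subsection{Algorithm}

The algorithm maintains spaces $U_t$ of real functions on $\Omega_t$, for $0\le t<T$, where $U_0$ is the space of constants. Let $W_t$ be the space of functions $w$ on $\Omega_t$ such that $w(\cdot,\xi)\in U_{t-1}$ for each $\xi\in\Theta_t$. We shall always have $U_t\subset W_t$.

Let the vector $\varphi_t$ list an orthonormal basis of $U_t$. An element of $W_t$ has the form $\langle a(\xi_t),\varphi_{t-1}\rangle$, and its squared norm is $\E|a(\xi_t)|^2$. So the bases, and all processes whose stage $t$ components lie in $W_t$, are stored in the form \eqref{rec}. Gram--Schmidt orthogonalization is done on the coefficients. When $U_{t-1}$ grows, we append basis functions and pad $A_t$ and $C_t$ with zero columns.

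The orthogonal projection $\Pi_t$ on $W_t$, applied componentwise to a function $h$ on $\Omega_t$, is
\[
\Pi_th(\omega,\xi)=\E_{\omega'}\big[h(\omega',\xi)\langle\varphi_{t-1}(\omega'),\varphi_{t-1}(\omega)\rangle\big],
\]
where $\omega'$ is distributed as $\xi_{[t-1]}$. We write $\widehat\Pi_th\in W_t$ for the estimate that replaces this expectation by an average over $S$ independent nodes $\omega'$, drawn afresh at each use.

The algorithm is applied separately to the prox-centers and to the slopes:
\[
(\Phi,G,R)=(\Psi,2L,D)\qquad\text{or}\qquad(\Phi,G,R)=(-d,2D,L).
\]
Given an integer $r\ge1$ and $\varepsilon$, its parameters are
\[
K=\lceil36\Lambda^2\rceil,\qquad m=\lceil96\,rT^2\Lambda^2\rceil,\qquad S=1+Km,\qquad\eta=\frac{R}{G\sqrt K}.
\]

\noindent\textbf{NODE-REG (Node-wise regularization).}
\begin{itemize}
\item[Step 1)] \textbf{Initialization.} Let each $U_t$ be the space of constants. Set $y^1=0$ and $k=1$.
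\item[Step 2)] \textbf{Forward pass.} Let $g$ be the subgradient of $\Phi$ at $y^k$ from Proposition \ref{bounds}. It is evaluated only where needed.\\
\textbf{For} $t=1,\dots,T-1$,\\
\hspace*{5mm}\textbf{For} $j=1,\dots,m$,\\
\hspace*{10mm}draw a copy $\sigma^j$ of $(\xi_{t+1},\dots,\xi_T)$ and a sign vector $\zeta^j\in\R^{n(T-t)}$;\\
\hspace*{10mm}with $g_{>t}=(g_{t+1},\dots,g_T)$, compute $w^j=\widehat\Pi_th^j$, where
\[
h^j(\omega)=\langle\zeta^j,g_{>t}(\omega,\sigma^j)\rangle,\qquad\omega\in\Omega_t .
\]
\hspace*{5mm}\textbf{End For}\\
\hspace*{5mm}Replace $U_t$ by $U_t+\mathrm{span}(w^1,\dots,w^m)$.\\
\textbf{End For}
\item[Step 3)] \textbf{Update.} Set $y_t^{k+1}=y_t^k-\eta\,\widehat\Pi_tg_t$ for $t=1,\dots,T$.
\item[Step 4)] If $k<K$, increase $k$ by one and return to Step 2). Otherwise output $\bar y=\frac1K\sum_{k=1}^Ky^k$.
\end{itemize}

All draws are independent. The function $h^j$ records how the subgradient along one fixed future depends on the past. Where SDDP adds a cut to a stage, NODE-REG adds $m$ such summaries of the past.

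\section{Convergence analysis and complexity of NODE-REG}\label{s3}

\begin{theorem}[Convergence of NODE-REG]\label{conv}
Let (H1) and (H2) hold. For every process $y$ of memory $r$ with $\|y\|\le R\sqrt T$,
\[
\E\,\Phi(\bar y)\le\Phi(y)+\varepsilon .
\]
Moreover $\E\|\bar y\|^2\le2TKR^2$. The algorithm solves $O(r^2M^2T^6\Lambda^8)$ subproblems. The number of other operations is polynomial in $r,M,T,\Lambda$ and linear in $n$.
\end{theorem}

\begin{proof} The proof is given in the Appendix. \end{proof}

Write $\bar c$ and $\bar\pi$ for the outputs for $\Psi$ and $-d$. Let $r(\varepsilon)$ be the least $r$ for which there are processes $c,\pi$ of memory $r$ with $\|c\|\le D\sqrt T$, $\|\pi\|\le L\sqrt T$, and $\Psi(c)-d(\pi)\le\varepsilon$. Proposition \ref{memory} shows that
\[
r(\varepsilon)\le N(\varepsilon)+1 .
\]

\begin{theorem}[Complexity in terms of the smallest certificate]\label{main}
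Let (H1) and (H2) hold.
\begin{itemize}
\item[(i)] Run NODE-REG with $r=N+1$, at a cost of $O(N^2M^2T^6\Lambda^8)$ subproblems. Then $d(\bar\pi)\le\cQ^*\le J(x[\bar c])$. For every cut certificate and every inner certificate of size $N$,
\[
\E\,d(\bar\pi)\ge\cB_1V_2(x_0)-\varepsilon,\qquad\E\,J(x[\bar c])\le\cB_1\overline V_2(x_0)+\varepsilon .
\]
Also $\E\,J(x[\bar c])\le J(x)+\varepsilon$ for every feasible policy $x$ of memory $N+1$.
\item[(ii)] Let $0<\alpha\le1/8$. There is an algorithm, using neither $N(\varepsilon)$ nor $r(\varepsilon)$, that returns processes $\bar c,\bar\pi$ such that $J(x[\bar c])-d(\bar\pi)\le2\varepsilon$ with probability at least $1-\alpha$. The expected number of subproblems is
\[
O\big(r(\varepsilon)^2M^2T^6\Lambda^8\log(1/\alpha)\big),
\]
and hence $O\big(N(\varepsilon)^2M^2T^6\Lambda^8\log(1/\alpha)\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Combine Propositions \ref{bounds} and \ref{memory} with Theorem \ref{conv}. For the last claim, note that $\Psi(x)\le J(x)$ when $x$ is feasible.

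(ii) In round $j=1,2,\dots$, compute twelve independent pairs $(\bar c,\bar\pi)$ with $r=2^j$ and accuracy $\varepsilon/8$. For each pair, estimate $\Gamma=J(x[\bar c])-d(\bar\pi)\ge0$ within $\varepsilon/4$, with failure probability at most $2^{-j}\alpha/12$. Return the first pair whose estimate is at most $7\varepsilon/4$. With probability at least $1-\alpha$ no estimate fails, and then the returned pair has $\Gamma\le2\varepsilon$.

By \eqref{dual}, $\Gamma$ is the mean of a function of the scenario which costs $O(T)$ subproblems and has $L^2$ norm at most $s=TF+2D\sqrt T\|\bar\pi\|$. The number $s$ is computed from the stored matrices. A median of sample means gives the required estimate from $O((1+s^2/\varepsilon^2)\log(2^j/\alpha))$ scenarios. Since $TF\le LD$, Theorem \ref{conv} gives $\E s^2/\varepsilon^2=O(\Lambda^4)$. So round $j$, if reached, has expected cost $O(4^jM^2T^6\Lambda^8\log(1/\alpha))$.

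If $2^j\ge r(\varepsilon)$, then $\E\Gamma\le5\varepsilon/4$, and Markov's inequality gives $\mathbb P(\Gamma>3\varepsilon/2)\le5/6$. Such a round fails to stop with probability at most $(5/6)^{12}+\alpha/2\le3/16$. As $4\cdot3/16<1$, the expected costs of these rounds are dominated by a convergent geometric series, which proves the bound.
\end{proof}

We give two classes of problems that are now solvable in polynomial time in any dimension. For the first, take $x$ to be an optimal policy: only the states it visits matter.

\begin{corollary}\label{quant}
Let (H1) and (H2) hold and let $x$ be a feasible policy. Suppose that for each $t<T$ there is a set of $N$ points whose expected distance to $x_t$ is at most $h$. Then NODE-REG with $r=N+1$ satisfies $\E J(x[\bar c])\le J(x)+2TLh+\varepsilon$.
\end{corollary}

\begin{proof}
Let $I_t$ be the index of the point nearest to $x_{t-1}$. For the indices of positive probability put $z_{t,i}=\E[x_{t-1}\mid I_t=i]$ and $q_{t,i}=\cB_t\overline V_{t+1}(z_{t,i})$. Then $\E|x_{t-1}-z_{t,I_t}|\le2h$. Jensen's inequality for $\cB_t\overline V_{t+1}$ gives
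\[
\E\overline V_t(x_{t-1})\le\E q_{t,I_t}+2Lh\le\E\big[f_t(x_{t-1},x_t,\xi_t)+\overline V_{t+1}(x_t)\big]+2Lh .
\]
This inner certificate thus has value at most $J(x)+2TLh$, and Theorem \ref{main}-(i) applies.
\end{proof}

The second class needs no inner certificate. It includes, with $\delta=0$, all problems in which each $\cQ_t$ is a maximum of $N$ affine functions on $\cX_{t-1}$.

\begin{corollary}\label{pieces}
Let (H1) and (H2) hold. Suppose that some cut certificate of size $N$ satisfies $V_t\ge\cQ_t-\delta$ on $\cX_{t-1}$ for $t=2,\dots,T$. Knowing $N$ but not the cuts, one can implement a randomized feasible policy of expected cost at most $\cQ^*+T\delta+\varepsilon$. Each decision needs a number of subproblems polynomial in $N,M,T,\Lambda$.
\end{corollary}

\begin{proof}
The last stage is solved exactly. Fix $t<T$, the incoming state $u$, and the realization $\xi$. Write $f=f_t(u,\cdot,\xi)$ and $\varepsilon'=\varepsilon/(2T)$.

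For $z\in\cX_t$, consider the problem on stages $t,\dots,T$ in which stage $t$ is deterministic, costs nothing, and has $z$ as its only feasible decision. We keep the set $\cX_t$ and the constant $L$. The function \eqref{dual} for this problem is $\langle\E\pi_{t+1},z\rangle$ plus a term independent of $z$, and it is at most $\cQ_{t+1}(z)$ for all $z\in\cX_t$. So NODE-REG, run at a point $z^i$ with $r=N+1$ and accuracy $\varepsilon'$, gives the slope $b^i$ of an affine minorant $\ell^i$ of $\cQ_{t+1}$ on $\cX_t$. Given $z^i$, and with $K$ the number of iterations of this run,
\[
\E\ell^i(z^i)\ge\cQ_{t+1}(z^i)-\delta-\varepsilon',\qquad\E|b^i|^2\le2TKL^2 .
\]
Start from any $z^1\in X_t(u,\xi)$ and let $z^{i+1}$ minimize $f(z)+\langle b^i,z\rangle+\lambda|z-z^i|^2$ on $X_t(u,\xi)$. Let $z^*$ minimize $f+\cQ_{t+1}$ on this set. Strong convexity of the proximal problem gives
\[
f(z^{i+1})-f(z^*)+\ell^i(z^i)-\ell^i(z^*)\le\lambda|z^i-z^*|^2-\lambda|z^{i+1}-z^*|^2+\frac{|b^i|^2}{4\lambda}.
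\]
Sum over $i\le I$ and let $x_t$ be the average of $z^1,\dots,z^I$. Then
\[
\E(f+\cQ_{t+1})(x_t)-(f+\cQ_{t+1})(z^*)\le\delta+\varepsilon'+\frac{F+4\lambda D^2}{I}+\frac{TKL^2}{2\lambda}.
\]
For $\lambda=TKL^2/\varepsilon'$ and $I=\lceil2(F+4\lambda D^2)/\varepsilon'\rceil$, this is at most $\delta+\varepsilon/T$. The expected cost of the policy exceeds $\cQ^*$ by the sum of these expected errors over the stages.
\end{proof}

\section{Limits of methods with explicit cuts}\label{s4}

\subsection{A family of problems}

Let $k\ge9$, $N=2^k$, $n=N^2$, and $T=n+2$. The decisions are forced: $x_0=x_1=x_T=0$, and for $2\le t\le T-1$ the state $x_t$ is obtained by adding a uniform random sign $\xi_t$ to coordinate $t-1$ of $x_{t-1}$. Thus $\zeta=x_{T-1}$ is a sign vector. For $t\ge1$, $\cX_t$ is the ball of radius $2t$ centered at $0$.

Let $a(u)$ be the average of the $N$ largest numbers among $|u_1|,\dots,|u_n|$. For a set $H\subset\{1,\dots,n\}$ with $k$ elements, put
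\[
f^0(u)=a(u)+\sum_{i=1}^n(|u_i|-1)_+,\qquad h_H(u)=1+\sum_{i\in H}(|u_i|-1),
\]
and $f^H=\max(f^0,h_H)$. The only cost is paid at stage $T$. It is $f^0(x_{T-1})$ in problem $P_0$ and $f^H(x_{T-1})$ in problem $P_H$. All these problems have $\cQ^*=1$. They satisfy (H1) and (H2) with $M=2$, $\rho=1$, $D=2T$, and $F=4TN$, and we take $L=TF$.

An algorithm knows all the data except the final cost $f$, to which it has oracle access. A \emph{query} is a proper closed convex function $p$ with bounded domain. The oracle returns a minimizer $u$ of $f+p$, the value $f(u)$, and some $s\in\partial f(u)$ with $-s\in\partial p(u)$. This covers the last-stage subproblems of SDDP, SDDP-REG, and NODE-REG.

\subsection{Lower bounds}

\begin{theorem}\label{neg}
\begin{itemize}
\item[(i)] Every cut certificate for $P_0$ of value at least $3/4$ has size at least $e^{N/8}/4$.
\item[(ii)] Each $P_H$ has a cut certificate of size $N$ and value $1$.
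\item[(iii)] Consider a randomized algorithm which, on $P_0$ and on each $P_H$, makes at most $q$ queries and outputs a cut certificate of size $q$. Suppose that, for every $H$ and every oracle for $P_H$, the value is at least $3/4$ with probability at least $1/2$. Then $q\ge N^{\log_2N}/2$.
\item[(iv)] For $P_0$ and each $P_H$ we have $r(\varepsilon)\le n+1$ for all $\varepsilon$. So the algorithm of Theorem \ref{main}-(ii) solves them with expected work polynomial in $N$, $1/\varepsilon$, and $\log(1/\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since the decisions are forced, the value of any cut certificate is at most $\E V_T(\zeta)$.

(i) Let $\ell\le f^0$ on $\cX_{T-1}$ be affine. Suppose the event $A=\{\ell(\zeta)>1/2\}$ has positive probability, and let $b=\E[\zeta\mid A]\in[-1,1]^n$. Then $1/2<\ell(b)\le a(b)\le|b|/\sqrt N$. By Jensen's inequality,
\[
e^{|b|^2}\le\E[e^{\langle b,\zeta\rangle}\mid A]\le e^{|b|^2/2}/\mathbb P(A),
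\]
so $\mathbb P(A)\le e^{-N/8}$. As $f^0(\zeta)=1$, a certificate of size $q$ for $P_0$ satisfies
\begin{equation}\label{few}
\E V_T(\zeta)\le\tfrac12+qe^{-N/8},
\end{equation}
which gives (i).

(ii) Take $V_t(u)=1+\sum_{i\in H,\,i\le t-2}(|u_i|-1)$, a maximum of at most $2^k$ affine functions. We have $V_2=1$ and $V_T=h_H\le f^H$. For $t<T$, the inequality $V_t\le\cB_tV_{t+1}$ follows from $\E|u_{t-1}+\xi_t|\ge1$.

(iii) For every $u$,
\[
h_H(u)\le\min_{i\in H}|u_i|+\sum_{i=1}^n(|u_i|-1)_+ .
\]
So $h_H(u)>f^0(u)$ forces $|u_i|>a(u)$ for all $i\in H$. Fewer than $N$ coordinates have this property. For fixed $u$ and uniformly random $H$, this happens with probability at most $(N/n)^k=N^{-k}$.

Fix an oracle for $P_0$. If it returns a point $u$ with $h_H(u)\le f^0(u)$, its answer is also correct for $P_H$, because $f^H\ge f^0$ with equality at $u$. Let the oracle for $P_H$ give that same answer in this case.

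Suppose $q<N^k/2$. Since $k\ge9$, we have $q<e^{N/8}/4$. Fix the random choices of the algorithm and run it on $P_0$. By \eqref{few}, its output has $\E V_T(\zeta)<3/4$. By the union bound, the run on $P_H$ is identical for a fraction at least $1-qN^{-k}>1/2$ of the sets $H$. Averaging over the random choices, some $H$ has success probability below $1/2$, a contradiction.

(iv) The only feasible policy $x$ has memory $n+1$, with $\varphi_t=(1,x_t)$, and $\Psi(x)\le1$. The same recursion generates $\pi_t=x_t/n$ for $t<T$ and $\pi_T=x_{T-1}/n$. Here $\beta_{t+1}=\pi_t$ for $t<T$. Hence $\delta_1=0$, and $\delta_t=\xi_t^2/n=1/n$ for $2\le t\le T-1$. Finally $\delta_T\ge0$, because the final cost is at least $\frac1n\sum_i|u_i|\ge\langle\pi_T,u\rangle$. So $d(\pi)\ge1$.
\end{proof}

\section{Conclusion}

Prox-centers attached to all nodes can be handled in polynomial time once they are generated by a learned recursion. Together with slopes stored in the same way, they give a method whose work is polynomial in the size of the smallest certificate that any choice of trial points could produce. No rule for the prox-centers of SDDP-REG can match the best lower bounds in this way.

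The result has limits. The exponents of $T$ and $\Lambda$ are large, and we make no claim about numerical performance. The lower bound $d(\bar\pi)$ is always valid, but unlike that of SDDP it is evaluated by simulation. The guarantees on the policy use the hypotheses of Theorem \ref{main} or of its corollaries, and do not follow from a good lower bound alone. We do not know whether $N^2$ can be replaced by $N$, or whether the result extends to nested risk measures.

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{conv}.} The spaces only grow and each $w^j$ lies in the current $W_t$. So $U_t\subset W_t$ and $\dim U_t\le S$ at all times, and the components of $y_t^k$ lie in $W_t$.

\smallskip
\emph{The sampled projection.} Fix the spaces and a function $h$ on $\Omega_t$. The estimate $\widehat\Pi_th$ is the average of $S$ independent functions with mean $\Pi_th$. The one belonging to the node $\omega'$ has squared norm $|\varphi_{t-1}(\omega')|^2\,\E|h(\omega',\xi_t)|^2$. Hence
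\begin{equation}\label{var}
\E\,\widehat\Pi_th=\Pi_th,\qquad\E\|\widehat\Pi_th\|^2\le\E\big[\chi_t|h|^2\big],\qquad\chi_t=1+\frac{|\varphi_{t-1}|^2}{S}.
\end{equation}
The last expectation is over a random node of stage $t$, and $\E\chi_t=1+\dim U_{t-1}/S\le2$.

\smallskip
\emph{The part of the subgradient that is lost.} Fix an iteration $k$, and let $\Pi_t$ and $\Pi_t'$ be the projections on $W_t$ and $U_t$ at the end of its forward pass. Let $Pg=(\Pi_tg_t)_t$, so that $P$ is an orthogonal projection on the space of processes. We claim that
\begin{equation}\label{key}
\E|\langle g-Pg,y\rangle|\le TG\sqrt{6Tr/m}\;\|y\| .
\end{equation}
The residual $g-Pg$ need not be small. The claim is that it is almost orthogonal to any fixed process of small memory.

Let $\Pi_t$ and $\Pi_t'$ act on functions of longer histories by freezing the variables after stage $t$. Then $\Pi_1$ is the identity, and $\Pi_{t+1}=\Pi_t'$ by (H1). With $\Delta_t=\Pi_t-\Pi_t'$, we get $g_s-\Pi_sg_s=\sum_{t<s}\Delta_tg_s$. Therefore
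\begin{equation}\label{tele}
\langle g-Pg,y\rangle=\sum_{t=1}^{T-1}\langle\Delta_tg_{>t},y_{>t}\rangle .
\end{equation}

Fix $t$, and write a scenario as $(\omega,\sigma)$ with $\omega\in\Omega_t$. By \eqref{rec}, $y_{>t}(\omega,\sigma)$ is a matrix depending on $\sigma$ times a vector of length at most $r$ depending on $\omega$. Orthonormalizing the columns as functions of $\sigma$, we obtain a sum of at most $r$ terms
\[
y_{>t}(\omega,\sigma)=\sum_ia_i(\omega)b_i(\sigma),
\]
where the $b_i$ are orthonormal in $L^2$ and $\sum_i\|a_i\|^2=\|y_{>t}\|^2\le\|y\|^2$. These functions do not depend on the run of the algorithm. With $\gamma_i(\omega)=\E_\sigma\langle g_{>t}(\omega,\sigma),b_i(\sigma)\rangle$, we have
\begin{equation}\label{rank}
\langle\Delta_tg_{>t},y_{>t}\rangle=\sum_i\langle\Delta_t\gamma_i,a_i\rangle .
\end{equation}

Condition on all draws made before the forward pass reaches stage $t$. This fixes $g$, $\gamma_i$, $W_t$, and $\chi_t$. Put $\kappa_i^j=\langle\zeta^j,b_i(\sigma^j)\rangle$. A sign vector $\zeta$ satisfies
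\[
\E\langle\zeta,p\rangle\langle\zeta,p'\rangle=\langle p,p'\rangle,\qquad\E\langle\zeta,p\rangle^2\langle\zeta,p'\rangle^2\le3|p|^2|p'|^2 .
\]
Since $|g_{>t}|^2\le TG^2$ everywhere and $\|b_i\|=1$, it follows that for each $\omega$,
\[
\E[\kappa_i^jh^j(\omega)]=\gamma_i(\omega),\qquad\E[(\kappa_i^j)^2h^j(\omega)^2]\le3TG^2 .
\]
Apply \eqref{var} for fixed $(\sigma^j,\zeta^j)$ and then average over this pair. The functions $\kappa_i^jw^j$, $j=1,\dots,m$, are independent and satisfy
\[
\E[\kappa_i^jw^j]=\Pi_t\gamma_i,\qquad\E\|\kappa_i^jw^j\|^2\le3TG^2\,\E\chi_t\le6TG^2 .
\]
The algorithm does not know the numbers $\kappa_i^j$, but the average $\frac1m\sum_j\kappa_i^jw^j$ belongs to the new space $U_t$. As $U_t\subset W_t$, the norm $\|\Delta_t\gamma_i\|$ is the distance from $\Pi_t\gamma_i$ to $U_t$. Hence
\[
\E\|\Delta_t\gamma_i\|^2\le\E\Big\|\Pi_t\gamma_i-\frac1m\sum_{j=1}^m\kappa_i^jw^j\Big\|^2\le\frac{6TG^2}{m}.
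\]
Since $\sum_i\|a_i\|\le\sqrt r\|y\|$, the expected absolute value of \eqref{rank} is at most $G\sqrt{6Tr/m}\,\|y\|$. Summing in \eqref{tele} proves \eqref{key}.

\smallskip
\emph{Descent.} We now index $g$ and $P$ by the iteration. Since $P^ky^k=y^k$, the residual $g^k-P^kg^k$ is orthogonal to $y^k$. Convexity then gives
\begin{equation}\label{desc}
\Phi(y^k)-\Phi(y)\le\langle g^k,y^k-y\rangle=\langle P^kg^k,y^k-y\rangle-\langle g^k-P^kg^k,y\rangle .
\end{equation}
Given the draws made before Step 3), the direction $(\widehat\Pi_tg_t^k)_t$ has mean $P^kg^k$ and second moment at most $2TG^2$, by \eqref{var}. So
\[
\E\|y^{k+1}-y\|^2\le\E\|y^k-y\|^2-2\eta\,\E\langle P^kg^k,y^k-y\rangle+2\eta^2TG^2 .
\]
Sum over $k$, and use \eqref{key}, \eqref{desc}, $\|y\|\le R\sqrt T$, and $GR=2LD$:
\begin{align*}
\E\Phi(\bar y)-\Phi(y)&\le\frac{TR^2}{2\eta K}+\eta TG^2+T^2GR\sqrt{\frac{6r}{m}}\\
&=\frac{3TLD}{\sqrt K}+2T^2LD\sqrt{\frac{6r}{m}}\le\frac\varepsilon2+\frac\varepsilon2 .
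\end{align*}
Minkowski's inequality gives $(\E\|y^k\|^2)^{1/2}\le K\eta G\sqrt{2T}=R\sqrt{2TK}$ for $k\le K$. The same bound follows for $\bar y$.

\smallskip
\emph{Cost.} There are at most $KT(m+1)$ sampled projections. Each needs $g$ along at most $SM$ scenarios, and each scenario costs at most $TM$ subproblems. The total is
\[
O(K^2m^2T^2M^2)=O(r^2M^2T^6\Lambda^8).
\]
The remaining work consists of evaluating \eqref{rec} along these scenarios and at the children of their nodes, forming the sample averages, and orthogonalizing in dimension at most $SM$. The matrices involved have size at most $S\times S$ or $n\times S$. This work is polynomial in $r,M,T,\Lambda$ and linear in $n$. \hfill$\square$

\end{document}
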